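# When Must the State Matrix Be Tuned? A Sharp Threshold for Parameter-Efficient Fine-Tuning of Mamba

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) of Mamba works well when confined to the linear projection matrices, although these matrices cannot change the state matrix $A$. We determine when $A$ has to be tuned. Let the frozen model have $L$ blocks with step-size projections of rank $R$, and let the target have $N^\star$ hidden states in total. If $LR+k<N^\star$, then no method that trains $k$ parameters of the recurrence can approximate a generic target and its input Jacobian arbitrarily well, whatever it does to the other weights. Conversely, under a nondegeneracy condition that holds with high probability at initialization, LoRA on the projections alone reaches error $\varepsilon$ at all sequence lengths. It needs $N^\star/R$ blocks plus a remainder that depends on $\varepsilon$ only through $\log\log(1/\varepsilon)$ and is of lower order for wide models. Rank four suffices if more depth is available. Both bounds hold for the complete Mamba block. Without input-dependent step sizes, the required size grows like $\log(1/\varepsilon)$ times the memory length of the target.

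## 1 Introduction

State space models (SSMs) such as Mamba (Gu & Dao, 2023) alternate linear projections with recurrences whose decay rates are stored in a state matrix $A$. Parameter-efficient fine-tuning (PEFT) can target either part. Galim et al. (2025) found that LoRA (Hu et al., 2022) on the projections performs about as well as LoRA on both parts. Since the projections cannot alter $A$, they argued that the SSM modules still need tuning, and they proposed Sparse Dimension Tuning (SDT) for this purpose.

That argument concerns parameters rather than functions. A state decays by the factor $e^{a\Delta_t}$, and the step size $\Delta_t$ depends on the projected input. A larger frozen model might therefore imitate decay rates that it does not have. This raises three questions.

1. *Can a frozen Mamba reproduce a target with different state matrices if only its projections are tuned?*
2. *How large must it be, and how much does tuning $A$ save?*
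3. *Does the answer depend on selectivity?*

We answer them as follows.

- **Projections suffice.** LoRA on the input and output projections of a sufficiently deep, nondegenerate frozen Mamba approximates any target of up to roughly half its width, uniformly in the sequence length (Theorem 1). We keep normalization, convolution, gating and residual connections, and we prune nothing.
- **The threshold is the total step-size rank.** Every method needs $LR+k\ge N^\star$ for almost every target (Theorem 2). For $k=0$, our construction attains this bound with leading constant one (Corollary 1). For $k>0$, sparse tuning of $A$ attains it up to a constant factor.
- **Selectivity is essential.** For a one-state target with memory length $\tau$, frozen time-invariant decays require size $\Omega(\tau\log(1/\varepsilon))$. A frozen Mamba needs depth $O(\log\log(1/\varepsilon))$, whatever $\tau$ is (Corollary 2).

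## 2 Related Works

**PEFT on SSMs.** The closest work is Galim et al. (2025). Their Lemma 1 absorbs changes to the input-dependent SSM parameters into a projection, in a model with two separate input projections and the same $A$ as the target. Their Theorem 1 treats SDT with pruning, for linear activations and targets without residual connections, and it tunes $A$. Yoshimura et al. (2025) and Kang et al. (2025) develop other adapters for Mamba. We know of no earlier bound on the size that a Mamba with frozen SSM modules needs in order to match another Mamba.

**Expressive Power of Adaptation.** We use the frozen-versus-target framework of Giannou et al. (2023) and Zeng & Lee (2024), in which several frozen layers simulate one target layer. Chen et al. (2026) study a related trade-off between depth and rank. Storing intermediate values in registers and linearizing activations by scaling follow Kidger & Lyons (2020). Large auxiliary coordinates are also used to neutralize normalization layers by Ni et al. (2026).

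**Approximation by SSMs.** Wang & Xue (2023) and Cirone et al. (2024) prove universality results for SSMs of growing size. We instead bound the frozen size in terms of the target size. The view of gates as time changes is due to Tallec & Ollivier (2018), and Gu & Dao (2023) note that $A$ acts only together with $\Delta$. Blaschke products are the classical tool for linear approximation with fixed poles (Heuberger et al., 2005). We apply them to the linearization of a deep nonlinear model.

## 3 Preliminaries

### 3.1 State Space Models

Sequences are indexed by $t\ge1$ and vanish for $t\le0$. Let $S$ be the delay, $(S\xi)_t=\xi_{t-1}$. Fix a convolution width $K\ge2$ and write $w*\xi=\sum_{i=0}^{K-1}w_iS^i\xi$. Let $\sigma(s)=s/(1+e^{-s})$ and $\operatorname{sp}(s)=\log(1+e^s)$. For $a<0$, the sequence $h=\operatorname{scan}_a(\Delta,\xi)$ is defined by
$$h_t=e^{a\Delta_t}h_{t-1}+\Delta_t\xi_t .$$

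**Mamba Block.** A block has width $D$, $E$ channels, $H$ states per channel and step-size rank $R$. It computes
$$(u,z)=W_{\rm in}\operatorname{Norm}(x),\qquad x^+=x+W_{\rm out}\Psi(u,z),$$
where $\operatorname{Norm}(x)=x/\sqrt{|x|^2/D+\varsigma}$ and $\varsigma>0$ is fixed. Normalization gains are assumed nonzero and absorbed into $W_{\rm in}$, which does not affect the rank of an update. The *core* $\Psi$ is given, for $e=1,\dots,E$, by
$$v^e=\sigma(b_e+w^e*u^e),\qquad (B,C,\delta)=\sum_e\mu_ev^e,\qquad \Delta^e=\operatorname{sp}(\beta_e+\langle\omega_e,\delta\rangle),$$
$$\Psi^e=\Big(d_ev^e+\sum_{j=1}^HC_j\operatorname{scan}_{a_{ej}}(\Delta^e,B_jv^e)\Big)\sigma(z^e).$$
Here $\mu_e\in\mathbb R^{2H+R}$ are the columns of `x_proj`, $\omega_e\in\mathbb R^R$ are the rows of `dt_proj`, and $a_{ej}<0$ are the entries of $A$. When $R=0$, the decays are time-invariant, as in S4.

**Mamba Model.** A model consists of an affine embedding, $L$ blocks, a final normalization and a linear head. Starred symbols refer to the target $f^\star$, which has $N^\star=L^\star E^\star H^\star$ states. We use the supremum norm over time and coordinates, and define
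$$\operatorname{err}(f,f^\star)=\sup_{\|X\|\le1}\big(\|f(X)-f^\star(X)\|+\|f'(X)-(f^\star)'(X)\|\big).$$
Inputs are infinite sequences, so by causality this bounds the error in outputs and input Jacobians at every finite length.

### 3.2 Parameter-Efficient Fine-Tuning

**LoRA on Projections.** This method adds low-rank matrices to $W_{\rm in}$ and $W_{\rm out}$, and trains the embedding and the head. Every core stays frozen, including its convolution and biases.

**SSM Adapters.** A *$k$-parameter SSM adapter* lets the tuple $(a,\beta,\omega)$, taken over all blocks, range over a set $\Theta$ of dimension at most $k$. All other weights are unrestricted. We require $\Theta$ to be definable in the real exponential field, which holds for any parameterization by polynomials, exponentials and logarithms. Examples are SDT with at most $k$ trainable entries of $A$, selected by any rule, LoRA on $A$ or on $\log(-A)$, and tuning of $\beta$. LoRA on projections is covered by the case $k=0$.

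## 4 Tuning Only the Linear Projection Matrices

### 4.1 Regular Cores

Some assumption on the frozen cores is needed. For example, if every $\mu_e$ is zero, all scans vanish.

Call a channel *positive* if all taps $w^e_i$ are positive, and *sign-stable* if all partial sums $w^e_0+\dots+w^e_i$ are positive. In both cases we may first replace $w^e$ by $-w^e$, since the sign can be absorbed into a row of $W_{\rm in}$.

**Definition 1 (Regular Core).** A core is *$m$-regular* if it has disjoint sets of *work channels* and *control channels* with the following properties.

1. The work channels form $m$ groups of $K+1$ positive channels with $d_e\ne0$. Any $K$ filters in a group are linearly independent.
2. When the work channels are listed group by group, the first $R_m:=\min(m,R)$ have linearly independent $\omega_e$.
3. The control channels are sign-stable, and their vectors $w^e\otimes\mu_e$ positively span $\mathbb R^K\otimes\mathbb R^{2H+R}$.

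Regularity is an open condition, and it does not involve $A$.

**Proposition 1 (Regularity at Initialization).** *Suppose the taps and the entries of $\mu_e,\omega_e$ are independent with even densities, the taps are identically distributed, and $d_e\neq0$. Let*
$$\tau_1=2^{1-K}E-(K+1)m,\qquad \tau_2=4^{-K}\tbinom{2K}{K}E-K(2H+R)-(K+1)m .$$
*If $\tau_1,\tau_2>0$, the core is $m$-regular with probability at least $1-e^{-2\tau_1^2/E}-e^{-2\tau_2^2/E}$.*

The standard initialization has this form. With the dimensions of Mamba-1.4B ($E=4096$, $R=128$, $H=16$, $K=4$), a core fails to be $32$-regular with probability below $10^{-21}$.

### 4.2 Expressive Power of LoRA on Mamba

Let $\kappa$ bound the following quantities in all frozen blocks: the taps and the rates $|a_{e1}|$ of the work channels, their reciprocals, and the reciprocals of the absolute $K\times K$ minors of each group's filters. Put $\bar D=2D^\star+2H^\star+R^\star$.

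**Theorem 1 (Expressive Power of LoRA with Frozen Cores).** *There is a constant $c=c(K)$ with the following property. Let $f^\star$ be any target. Let the frozen model have $m$-regular cores, arbitrary projections, $R\ge1$ and $D\ge\bar D+cm$. For $0<\varepsilon\le1/e$, put $\nu=\nu_0+\log_2\log(1/\varepsilon)$, where $\nu_0\ge1$ depends only on $f^\star$ and $\kappa$.*

1. ***(LoRA Alone)*** *LoRA on projections, with rank $2m+2$, achieves $\operatorname{err}\le\varepsilon$ whenever*
$$L\ \ge\ \frac{N^\star}{R_m}+c\Big(\frac{\nu N^\star+L^\star\bar D}{m}+\nu L^\star\Big).\tag{1}$$

2. ***(LoRA with SDT)*** *Suppose $H\ge H^\star$ and $R_m\ge K+1$. Let $0\le J\le L^\star E^\star$ and $N'=N^\star-JH^\star$. Use rank $2m+2H^\star+2$, and also tune $H^\star$ entries of $A$ in each of $(K+1)J$ channels. Then $\operatorname{err}\le\varepsilon$ is achievable whenever*
$$L\ \ge\ \frac{N'+cJ}{R_m}+c\Big(\frac{\nu N'+L^\star\bar D}{m}+\nu L^\star\Big).\tag{2}$$

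Taking $m=1$ shows that rank four suffices at sufficient depth.

The proof is in Appendix A. The control channels let $W_{\rm in}$ dictate $B$, $C$ and $R_m$ of the step sizes, although the convolution and `x_proj` are frozen. A frozen rate $a$ then imitates a target rate $a^\star$ by using the step size $(a^\star/a)\Delta^\star_t$. Producing this step size requires inverting a softplus, which other blocks do by Newton's method. Finally, we run the scan on delayed step sizes, so that the frozen convolution can be undone exactly. As a result, each target state uses only one unit of step-size rank.

> **Finding:** *In a sufficiently large regular Mamba, no SSM parameter has to be tuned.*

## 5 The Limit of Freezing the State Matrix

### 5.1 Understanding the Poles of a Deep Model

Feed a model the constant input $X=0$. All its states converge, and $\delta$ converges in block $l$ to some $\delta_l\in\mathbb R^R$. The *poles* of the model are
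$$p_{lej}=\exp\big(a_{lej}\operatorname{sp}(\beta_{le}+\langle\omega_{le},\delta_l\rangle)\big)\in(0,1).\tag{3}$$
Its *spectrum* consists of these poles and $LE(K-1)$ zeros, so it has $n=LE(H+K-1)$ members. Using the first input and output coordinates, define
$$g_i=\lim_{t\to\infty}\frac{\partial f_t}{\partial X_{t-i}}(0),\qquad G(\zeta)=\sum_{i\ge1}g_i\zeta^{-i}.$$
For a pole $p$ of the target, let $\operatorname{res}(p)$ be the residue of $G^\star$ at $p$.

**Lemma 1 (Cost of a Missing Pole).** *Suppose that $p$ occurs once in the spectrum of $f^\star$ and does not occur in that of $f$. Then*
$$\|f'(0)-(f^\star)'(0)\|\ \ge\ \frac{|\operatorname{res}(p)|}{1-p^2}\prod_\lambda\frac{|p-\lambda|}{1-p\lambda},$$
*where $\lambda$ runs over the other $n+n^\star-1$ members of the two spectra.*

The bound does not involve the size of the adapted weights. Moreover, by (3), all weights other than $(a,\beta,\omega)$ influence the poles only through the $LR$ numbers in $\delta_1,\dots,\delta_L$.

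### 5.2 A Lower Bound for All SSM Adapters

**Theorem 2 (Necessary Budget).** *Fix any frozen model, any $k$-parameter SSM adapter, and target dimensions with $LR+k<N^\star$.*

1. *For Lebesgue-almost every target, there is $\varepsilon_\star>0$ such that every adapted model has $\operatorname{err}\ge\varepsilon_\star$.*

2. *Suppose the adapter leaves $\beta,\omega$ frozen and changes at most $k$ entries of $A$. For $0<\vartheta\le1$, there is a subset of $[1,2]^{N^\star}$ of measure at least $1-\vartheta$ with the following property. If the vector $(-\log p)_p$ formed from the target's poles lies in this subset, one can take*
$$\varepsilon_\star=\min_p|\operatorname{res}(p)|\cdot\Big(\frac{\vartheta}{210(R+1)(nN^\star)^{R+2}}\Big)^{n+n^\star}.$$

The proof is in Appendix B. In particular, exact representation is impossible below the threshold.

The proof bounds the Jacobian error at $X=0$, so it also constrains the outputs of smooth models. If $\|(f-f^\star)''\|\le M$ on the unit ball, Taylor's formula shows that the output error alone is at least $\frac{\varepsilon_\star}{4}\min(1,\varepsilon_\star/M)$.

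> **Finding:** *For generic targets, approximation to arbitrary accuracy requires training the recurrence whenever the target has more than $LR$ states.*

## 6 Comparing the Bounds

**Sharpness.** The right side of (1) is $(1+o(1))N^\star/R$ when $\nu R=o(\min(m,E^\star H^\star))$ and $\bar D=O(E^\star H^\star)$. The gap in Theorem 2 is exponentially small, but $\nu$ depends on it only doubly logarithmically. The two bounds can therefore meet at a single accuracy, as the following family shows.

For $\mathbf p\in(0,1)^N$, let $f_{\mathbf p}$ be the scalar model
$$v_t=\sigma(\operatorname{Norm}(1+X_t)),\qquad f_{\mathbf p}(X)_t=\operatorname{Norm}\Big(1+X_t+\frac{v_t^2}{N}\sum_{e=1}^N(1-p_e)\sum_{s\le t}p_e^{t-s}v_s^2\Big).$$
This is a one-block Mamba with $D^\star=H^\star=R^\star=1$, $E^\star=N$, $B=C=v$, $\Delta\equiv1$ and $a_e=\log p_e$.

**Corollary 1 (Sharp Depth).** *Let $N\to\infty$. For each $N$, fix a sequence of frozen $m$-regular blocks with $E,H\le N^{O(1)}$, $D\ge5+cm$, $R\ge1$ and $R\log N=o(\min(m,N))$. Draw the numbers $-\log p_e$ independently and uniformly from $[1,2]$. For every sufficiently large constant $C$, the following holds with probability $1-o(1)$. The least $L$ for which LoRA on the projections of the first $L$ blocks approximates $f_{\mathbf p}$ to error $e^{-N^C}$ is $(1+o(1))N/R$.*

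**The Value of SDT.** In (2), tuning $k=(K+1)JH^\star$ entries removes $k/(K+1)$ states from the leading term, at the cost of the term $cJ$. Theorem 2 shows that no adapter can remove more than $k$. Taking $J=L^\star E^\star$ reduces the leading term by a factor of order $H^\star$.

**Selective versus Time-Invariant Decays.** Now take $N=1$. The target $f_p$ has memory length $\tau=1/(1-p)$.

**Corollary 2 (Role of Selectivity).**

1. *Let the frozen model have $R=0$ and poles at most $q$, where $1-p\le(1-q)/4$. However the weights other than $a,\beta$ are tuned, approximating $f_p$ to error $\varepsilon$ requires*
$$n\ge\frac{1-q}{4(1-p)}\log\frac{c_1}{\varepsilon}.$$

2. *Let the frozen model have $R\ge1$, $1$-regular cores and $D\ge5+c$. Rank-four LoRA on projections approximates $f_p$ to error $\varepsilon\le1/e$ once $L\ge c_2(1+\log\log(1/\varepsilon))$.*

*The constants $c_1,c_2>0$ depend only on $K$ and $\varsigma$.*

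## 7 Discussion

Whether $A$ needs tuning is decided by a count. Each unit of step-size rank in the frozen model can reproduce one target state, and for a generic target it cannot reproduce more. Below this threshold the recurrence must be trained, and sparse tuning of $A$ is an order-optimal way to do so.

**Limitations & Future Works.** Theorem 1 is an existence result. It uses large weights and says nothing about what gradient descent finds. We have not checked regularity on pretrained checkpoints. Theorem 2 concerns continuous inputs, Jacobians and high accuracy. The threshold at constant accuracy, or for outputs alone without a curvature bound, may be lower. It also remains open whether the factor $K+1$ in the number of tuned entries can be removed.

# Appendix

## A Details of Sec. 4: Tuning Only the Linear Projection Matrices

### A.1 Regularity at Initialization

*Proof of Proposition 1.* We use two classical facts.

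- A random walk with symmetric continuous increments stays positive for $K$ steps with probability $4^{-K}\binom{2K}{K}$ (Sparre Andersen; see Feller, 1971, Ch. XII).
- If $s$ independent symmetric random vectors in $\mathbb R^d$ are almost surely in general position, they fail to positively span with probability $\Pr[\operatorname{Bin}(s-1,\frac12)\le d-1]$ (Wendel, 1962).

The number of positive channels is $\operatorname{Bin}(E,2^{1-K})$. By Hoeffding's inequality, it is at least $(K+1)m$ except with probability $e^{-2\tau_1^2/E}$. Take the first $(K+1)m$ of them as work channels, and all other sign-stable channels as control channels. Properties 1 and 2 then hold almost surely.

Put $d=K(2H+R)$. Rank-one tensors span $\mathbb R^d$, so the determinant of any $d$ of the vectors $w^e\otimes\mu_e$ is a nonzero polynomial. These vectors are therefore almost surely in general position. Conditionally on the filters, they are independent and symmetric, so Wendel's formula applies.

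Give every sign-stable channel a fair coin. The total number of heads is $T\sim\operatorname{Bin}(E,4^{-K}\binom{2K}{K})$. Wendel's formula counts the heads on all but $(K+1)m+1$ of these channels. Hence property 3 fails with probability at most $\Pr[T\le d+(K+1)m]\le e^{-2\tau_2^2/E}$. ∎

### A.2 Programs

For a map $F$ between spaces of bounded sequences, write $\|F\|_U=\sup_U(\|F\|+\|F'\|)$. Call $F$ *tame* if it is $C^2$ and $F,F',F''$ are bounded on bounded sets.

Delays, smooth token-wise maps and compositions of tame maps are tame. So is
$$(\gamma,\xi)\mapsto\operatorname{scan}_a(\operatorname{sp}\gamma,\xi)=(I-e^{a\operatorname{sp}\gamma}S)^{-1}(\xi\operatorname{sp}\gamma),$$
because on a bounded set the multiplier $e^{a\operatorname{sp}\gamma}$ stays below a constant less than one. The chain rule and induction give the following.

**Composition rule.** Let $F=F_s\circ\dots\circ F_1$ have tame factors, and let $U$ be bounded. Let $U_i$ be a neighborhood of fixed radius of $F_{i-1}\circ\dots\circ F_1(U)$. There is a constant $\Gamma$ such that, if $\|\tilde F_i-F_i\|_{U_i}\le\eta\le1/\Gamma$ for all $i$, then $\|\tilde F_s\circ\dots\circ\tilde F_1-F\|_U\le\Gamma\eta$. This constant depends only on $s$, the radius, and the bounds on the factors and their first two derivatives.

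A *program* acts on a sequence $\rho_t\in\mathbb R^{D-1}$, whose coordinates are called *registers*. A *form* is an affine function of $\rho_t$, applied at every $t$. The $l$-th step of a program is assigned to the $l$-th block, and is of one of two kinds.

- An **arithmetic step** adds
$$\sum_{g=1}^m\mathbf o_g\,(S^{i_g}\xi_g)\,\varphi_g(\zeta_g)$$
to $\rho$. Here $\mathbf o_g\in\mathbb R^{D-1}$, $0\le i_g<K$, $\xi_g$ and $\zeta_g$ are forms, and $\varphi_g\in\{\sigma,\mathrm{id},\exp\}$.

- A **scan step** adds
$$\sum_e\mathbf o_e\sum_jC_j\operatorname{scan}_{a_{ej}}\big(\operatorname{sp}\gamma^e,\ B_j\,(w^e*\tilde u^e)\big)$$
to $\rho$. Here $e$ runs over some of the block's first $R_m$ work channels, and $\gamma^e,\tilde u^e,B_j,C_j$ are forms. The step is *admissible* on a set if all $\tilde u^e$ are bounded below there by a positive constant.

Both kinds of step are tame.

By Definition 1, the filters of a group satisfy a relation $\sum_e\alpha_ew^e=0$ in which every $\alpha_e\neq0$. Since they span $\mathbb R^K$, for each $0\le i<K$ there are numbers $\chi_e$ such that $\sum_e\alpha_e\chi_ew^e$ is the unit vector of lag $i$. Thus, for every constant $M$,
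$$\sum_e\alpha_e\,w^e*(M+\chi_e\xi)=S^i\xi .\tag{4}$$
If $\xi$ is bounded and $M$ is large, all the inputs $M+\chi_e\xi$ are at least one.

### A.3 Executing a Program with Frozen Blocks

**Lemma 2 (One Core Executes One Step).** *Let $\Psi$ be $m$-regular, and let $T$ be an arithmetic step or an admissible scan step on a bounded set $U$. Then $T$ is a limit in $\|\cdot\|_U$ of maps*
$$\rho\mapsto\rho+O\,\Psi(V(1,\rho)),$$
*with $\operatorname{rank}O\le m$ and $\operatorname{rank}V\le2m+1+h$. Here $h$ is the number of nonconstant forms among the $B_j,C_j$, and $h=0$ for an arithmetic step.*

*Proof.* We first show how to prescribe $(B,C,\delta)$. Let $\mathcal W$ be a set of work channels with forms $\tilde u^e$ bounded below on $U$ by a positive constant. Let $\pi$ be any vector of $2H+R$ forms, and let $\mathcal C$ be the set of control channels.

For a large $\lambda$, set $u^e=\lambda\tilde u^e$ on $\mathcal W$, and $u^e=0$ outside $\mathcal W\cup\mathcal C$. Put
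$$\pi_0=\sum_{e\in\mathcal W\cup\mathcal C}b_e\mu_e+\sum_{e\notin\mathcal W\cup\mathcal C}\sigma(b_e)\mu_e .$$
The control vectors span, so there are forms $u^e$, $e\in\mathcal C$, of size $O(\lambda)$ such that
$$\sum_{e\in\mathcal W\cup\mathcal C}u^e\,w^e\otimes\mu_e=(1,0,\dots,0)\otimes(\pi-\pi_0).\tag{5}$$
These forms are linear combinations of $1$, $\pi$ and the $\tilde u^e$.

Positive spanning also gives numbers $y_e>0$ with $\sum_{\mathcal C}y_e\,w^e\otimes\mu_e=0$. Add $M'\lambda y_e$ to each control input. This preserves (5). By sign-stability, a large fixed $M'$ makes $w^e*u^e\ge\lambda$ on $U$, at all times and for all $e\in\mathcal C$.

On $\mathcal W\cup\mathcal C$, the arguments of $\sigma$ now grow linearly in $\lambda$, and their derivatives in $\rho$ are $O(\lambda)$. The function $\sigma(s)-s$ and its derivative are $O(se^{-s})$ as $s\to\infty$. Hence, on these channels,
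$$v^e=b_e+w^e*u^e+o(1)\quad\text{in }\|\cdot\|_U .$$
Reading (5) one lag at a time gives $\sum_{\mathcal W\cup\mathcal C}\mu_e(w^e*u^e)=\pi-\pi_0$. Therefore $(B,C,\delta)\to\pi$, and $v^e/\lambda\to w^e*\tilde u^e$ on $\mathcal W$.

Given $(B,C,\delta,z)$, the output $\Psi^e$ is linear in $v^e$. So for $e\in\mathcal W$,
$$\frac{\Psi^e}{\lambda}\to\Big(d_e\,w^e*\tilde u^e+\sum_jC_j\operatorname{scan}_{a_{ej}}\big(\Delta^e,B_j\,(w^e*\tilde u^e)\big)\Big)\sigma(z^e),\tag{6}$$
where $B,C,\Delta^e$ on the right are computed from $\pi$. We set the columns of $O$ outside $\mathcal W$ to zero.

*Arithmetic step.* Take $\pi=0$. In group $g$, take $\tilde u^e=M+\chi_e\xi_g$ and $z^e=\zeta_g$, with output columns $\mathbf o_g\alpha_e/(\lambda d_e)$. By (4) and (6), the group contributes $\mathbf o_g(S^{i_g}\xi_g)\sigma(\zeta_g)$ in the limit. The other two activations follow from
$$2y\,\sigma(\zeta/y)\to\zeta,\qquad -y^{-1}e^y\sigma(\zeta-y)\to e^\zeta\qquad(y\to\infty),$$
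which hold in $C^1$ on compact sets.

*Scan step.* By property 2, we can choose $\delta$ affinely in the $\gamma^e$ so that $\beta_e+\langle\omega_e,\delta\rangle=\gamma^e$ on the channels used. Take $\pi=(B,yC,\delta)$ and $z^e=1$, with output columns $\mathbf o_e/(\lambda y\sigma(1))$. Let $\lambda\to\infty$, and then let $y\to\infty$ to remove the $d_e$ term.

In either case, the rows of $V$ lie in the span of the constant form and at most $2m+h$ other forms. The columns of $O$ lie in the span of at most $m$ vectors. ∎

**Lemma 3 (Realization by LoRA).** *Let $T_l(\rho)=\rho+O_l\Psi_l(V_l(1,\rho))$ for $l\le L'\le L$. Let $P$ be an affine and $Q$ a linear token-wise map. The frozen model can approximate $Q\circ T_{L'}\circ\dots\circ T_1\circ P$ arbitrarily well in $\operatorname{err}$, using updates of rank at most $\operatorname{rank}V_l+1$ on $W_{\rm in}$ and $\operatorname{rank}O_l$ on $W_{\rm out}$.*

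*Proof.* For small $\eta>0$, write the residual stream as $x=(\eta^{-2}\rho^0,\eta^{-1}\rho)$. Choose the embedding so that $(\rho^0,\rho)=(1,P(X))$. Then
$$\operatorname{Norm}(x)=\sqrt D\,\theta\,(\rho^0,\eta\rho),\qquad\theta=\big((\rho^0)^2+\eta^2|\rho|^2+D\varsigma\eta^4\big)^{-1/2}.$$
Let $\mathbf e_0$ be the unit vector of the first coordinate. In block $l\le L'$, use
$$\widehat W_{\rm in}=W_{\rm in}-W_{\rm in}\mathbf e_0\mathbf e_0^\top+D^{-1/2}V_l\operatorname{diag}(1,\eta^{-1}I),\qquad \widehat W_{\rm out}=W_{\rm out}+\eta^{-1}\begin{pmatrix}0\\O_l\end{pmatrix}.$$
The input to the core is $\theta V_l(\rho^0,\rho)+\eta\sqrt D\,\theta\,W_{\rm in}(0,\rho)$. The frozen part of $\widehat W_{\rm out}$ changes $(\rho^0,\rho)$ by $O(\eta)$ times the output of the core.

As $\eta\to0$, the block therefore converges to
$$(\rho^0,\rho)\mapsto\big(\rho^0,\ \rho+O_l\Psi_l(V_l(1,\rho/\rho^0))\big).$$
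The convergence is in $\|\cdot\|_U$ for every bounded $U$ on which $\rho^0\in[\frac12,2]$. This limit is tame after $1/\rho^0$ is extended smoothly outside that interval, and it acts as $T_l$ when $\rho^0=1$.

Blocks $l>L'$ are left unchanged. Their core inputs and the derivatives of those inputs stay bounded, so these blocks converge to the identity. The head $(0,Q)/(\eta\sqrt D)$ outputs $\theta Q\rho$, which converges to $Q\rho/\rho^0$. The composition rule finishes the proof. ∎

### A.4 Two Subroutines

**Lemma 4 (Logarithms).** *For $y\in[e^{-\Lambda},e^\Lambda]$, start at $g=\Lambda$ and iterate $g\leftarrow g+ye^{-g}-1$. After $\lceil4\Lambda\rceil+i+1$ iterations, $g$ approximates $\log y$ in $C^1$ with error at most $(1+e^\Lambda)2^{1-2^i}$.*

*Proof.* The error $\epsilon=g-\log y$ starts in $[0,2\Lambda]$ and evolves by $\epsilon\leftarrow\epsilon-1+e^{-\epsilon}$. The new value lies in $[0,\min(\epsilon,\epsilon^2/2)]$, and it is at most $\epsilon-(1-1/e)$ when $\epsilon\ge1$. Hence $\epsilon\le1$ after $\lceil4\Lambda\rceil$ iterations, and $\epsilon\le2^{1-2^i}$ after $i$ more.

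Initially $|\partial_y\epsilon|\le e^\Lambda$. Each iteration multiplies this derivative by $1-e^{-\epsilon}\le\min(1,\epsilon)$, which gives the claim. ∎

The next lemma is the source of the leading constant one in (1).

**Lemma 5 (One Frozen Channel per Target State).** *Let $w$ have positive taps, and let $a,a^\star<0$. Let $\xi$ and $\Delta$ be bounded, with $\Delta$ bounded below by a positive constant. One can compute sequences $\tilde\gamma$ and $\tilde u$, with $\tilde u$ bounded below by a positive constant, so that $h=\operatorname{scan}_{a^\star}(\Delta,\xi)$ can be recovered from*
$$\tilde y=\operatorname{scan}_a(\operatorname{sp}\tilde\gamma,\ w*\tilde u).$$
*Both computations use $O_K(1)$ sums, products, delays, exponentials and logarithms. Their constants depend only on $w,a,a^\star$ and the assumed bounds.*

*Proof.* Put $K'=K-1$.

*Matching the decay.* For $t\ge1$, let $\gamma_t=\log(e^{(a^\star/a)\Delta_t}-1)$, and recall that $\gamma_t=0$ for $t\le0$. For all integers $t$, define
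$$\hat\Delta_t=\operatorname{sp}\gamma_t,\qquad \phi_t=e^{a\hat\Delta_t},\qquad \Pi(s,t)=\prod_{s<r\le t}\phi_r .$$
Then $\hat\Delta_t=(a^\star/a)\Delta_t$ and $\phi_t=e^{a^\star\Delta_t}$ for $t\ge1$.

*Making the input positive.* Let $\mathbf 1$ be the sequence equal to one for $t\ge1$. For $t\ge1$, put
$$\iota_t=\Delta_t\xi_t+M\big(1-\phi_t(S\mathbf 1)_t\big).$$
Since $\phi_t$ is bounded away from one, a large $M$ gives $\iota_t\ge1$. By induction on $t$,
$$y_t:=\sum_{1\le s\le t}\iota_s\Pi(s,t)=h_t+M\qquad(t\ge1).$$

*Undoing the convolution.* Take $\tilde\gamma=S^{K'}\gamma$. Expanding the scan gives $\tilde y_t=\sum_{1\le s\le t}\tilde u_s\,\Xi(s,t)$, where
$$\Xi(s,t)=\sum_{i=0}^{\min(K',\,t-s)}w_i\,\hat\Delta_{s+i-K'}\,\Pi(s+i-K',\,t-K').$$
For $s\le t-K'$, this factors as $\Xi(s,t)=g_s\Pi(s,t-K')$, with
$$g_s=\sum_{i=0}^{K'}w_i\,\hat\Delta_{s+i-K'}\,\Pi(s+i-K',s).$$
Because of the delay, $g_s$ involves only times up to $s$. Because the taps are positive, it is bounded above and away from zero. Set
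$$\tilde u_s=\iota_s/g_s=\iota_se^{-\log g_s}.$$
The terms of $\tilde y_t$ with $s\le t-K'$ then sum to $y_{t-K'}$. Splitting the sum for $y_t$ at the same point yields
$$h_t=\Pi(t-K',t)\Big(\tilde y_t-\sum_{t-K'<s\le t}\tilde u_s\,\Xi(s,t)\Big)+\sum_{t-K'<s\le t}\iota_s\Pi(s,t)-M,$$
where $\tilde u_s=\iota_s=0$ for $s\le0$.

Apart from $\tilde y_t$, every term involves only the last $2K$ times. The sequences $\hat\Delta$ and $\phi$ are constant for $t\le0$. Their delayed values are obtained by subtracting that constant, delaying, and adding it back. ∎

### A.5 Proof of Theorem 1

We prove both parts together. Part 1 is the case $J=0$, in which no SSM parameter changes.

**Registers.** Reserve $\bar D$ registers for the target's stream $x$, its normalization $\hat x$, and its vector $(B^\star,C^\star,\delta^\star)$. The embedding initializes $x$ and sets all other registers to zero.

The remaining registers are divided among $m$ *lanes*, each with $O_K(1)$ scratch registers and one term in every arithmetic step. A lane can evaluate a formula of size $O_K(1)$ in forms, products, delays, $\sigma$ and $\exp$ in $O_K(1)$ steps. It erases a register by adding its negative. For now we also allow the exact assignment $g\leftarrow\log y$.

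**The program.** Choose any $J$ target channels and call them *tuned*. Each target block is simulated in four phases.

1. *Normalization.* Accumulate $y=\varsigma+|x|^2/D^\star$, compute $e^{-(\log y)/2}$, and write $\hat x$. This takes $O(D^\star/m+1)$ steps and one logarithm. The target's $u^{\star e}$ and $z^{\star e}$ are now forms.

2. *Shared quantities.* Process the target channels $m$ at a time. A lane computes $v^{\star e}$ and adds $\mu_e^\star v^{\star e}$ to $(B^\star,C^\star,\delta^\star)$. It also adds $d_e^\star v^{\star e}\sigma(z^{\star e})$, times column $e$ of $W^\star_{\rm out}$, to $x$. This takes $O_K(E^\star/m+1)$ steps. Afterwards $s^e=\beta^\star_e+\langle\omega_e^\star,\delta^\star\rangle$ is a form.

3. *Scans.* A *job* is either one state $(e,j)$ of an untuned channel or one whole tuned channel $e$. Process the jobs in batches of at most $m$ of the same kind. Each lane first recomputes $v^{\star e}$.

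   For an untuned job, compute $\Delta=\log(1+e^{s^e})$ and $\xi=B_j^\star v^{\star e}$. Apply Lemma 5 to the first state of one frozen work channel, taking $B=C=(1,0,\dots,0)$ in the scan step. Multiply the result by $C_j^\star$. One scan step serves $R_m$ such jobs.

   For a tuned job, use one frozen group. Overwrite the first $H^\star$ rates in each of its $K+1$ channels with those of target channel $e$. For each channel $e'$ of the group, take $\gamma^{e'}=s^e$ and $\tilde u^{e'}=M+\chi_{e'}v^{\star e}$. Take $B=B^\star$ and $C=C^\star$, padded with zeros. By (4) with lag zero, combining the outputs with weights $\alpha_{e'}$ gives
   $$\sum_jC_j^\star\operatorname{scan}_{a^\star_{ej}}(\Delta^{\star e},B_j^\star v^{\star e}).$$
   One scan step serves $\lfloor R_m/(K+1)\rfloor$ such jobs. Different jobs use different groups or different blocks, so the overwritten rates do not conflict.

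   In both cases, multiply by $\sigma(z^{\star e})$, add the result times column $e$ of $W_{\rm out}^\star$ to $x$, and erase the scratch registers.

4. *Cleanup.* Erase $\hat x$ and $(B^\star,C^\star,\delta^\star)$ in $O(\bar D/m+1)$ steps.

After the last target block, repeat phase 1 and apply the target's head to $\hat x$. With exact logarithms, this program computes $f^\star$ exactly.

**Removing the logarithms.** For $\|X\|\le1$, all values in the program are bounded, and all target step sizes are bounded away from zero. Hence, for some $\Lambda$, every argument of a logarithm lies in $[2e^{-\Lambda},e^\Lambda/2]$. Extend $\log$ smoothly outside $[e^{-\Lambda},e^\Lambda]$. The exact program is then a composition of tame maps, in which each parallel evaluation of logarithms is one factor.

The number $\Lambda$, the number of factors, and their bounds are controlled by $f^\star$ and $\kappa$ alone. Indeed, the frozen model enters only through the quantities bounded by $\kappa$, and only finitely many batch patterns occur for a given target.

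Replace each logarithm by the iteration of Lemma 4. By the composition rule, $O(\nu)$ iterations make the total error at most $\varepsilon/2$, for a suitable $\nu_0$. They also keep the scan steps admissible on a neighborhood of the reachable set. The assignment of steps to blocks depends only on $\nu$ and the dimensions. It is therefore fixed before we choose the constants in Lemma 5.

**Counting.** There are $N'$ untuned jobs and $J$ tuned jobs, in at most $(N'+J)/m+2L^\star$ batches. The number of scan steps is at most $N'/R_m+2(K+1)J/R_m$ plus the number of batches. Each untuned batch uses $O_K(\nu)$ arithmetic steps, and each tuned batch uses $O_K(1)$. Since $L^\star E^\star\le N'+J$, the other phases also fit within (2).

Finally, Lemma 2, the composition rule and Lemma 3 realize the program within error $\varepsilon/2$, using one block per step. We have $h=0$ for untuned jobs and $h\le2H^\star$ for tuned jobs, which gives the stated ranks. ∎

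## B Details of Sec. 5: The Limit of Freezing the State Matrix

### B.1 Poles and Residues

*Proof of Lemma 1.* Write the model as a recurrence
$$s_t=\Phi(s_{t-1},X_t),\qquad f_t=\Omega(s_{t-1},X_t).$$
The state $s_t\in\mathbb R^n$ lists, block by block, the last $K-1$ values of $u$ (newest first) and then the $EH$ scan states.

A block's step sizes do not depend on its own scan states. Hence $\partial\Phi/\partial s$ is lower triangular, with diagonal entries $0$ and $e^{a_{ej}\Delta_t^e}$.

At $X=0$ the state converges, by induction over blocks. Indeed, if a block's input converges, then so do its step sizes and scan inputs, and its decay factors converge to limits below one. Let $\mathbf J$, $\mathbf b$ and $\mathbf c$ be the limiting state, input and output Jacobians. Then $g_i=\mathbf c^\top\mathbf J^{i-1}\mathbf b$, so
$$G(\zeta)=\mathbf c^\top(\zeta I-\mathbf J)^{-1}\mathbf b .$$
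The eigenvalues of $\mathbf J$ form the spectrum defined in Sec. 5.1.

Let $\epsilon=\|f'(0)-(f^\star)'(0)\|$. This norm bounds absolute row sums, so Fatou's lemma gives $\sum_i|g_i-g_i^\star|\le\epsilon$. Thus $|G^\star-G|\le\epsilon$ on the unit circle.

Multiply $G^\star-G$ by $(\zeta-\lambda)/(1-\lambda\zeta)$ for every member $\lambda$ of both spectra, including $p$. The product is holomorphic on the closed unit disc, and its modulus on the circle is unchanged. Its value at $p$ is
$$\frac{\operatorname{res}(p)}{1-p^2}\prod_{\lambda\ne p}\frac{p-\lambda}{1-p\lambda}.$$
The maximum principle gives the claim. ∎

**Lemma 6 (Generic Targets).** *For every null set $Z\subset(0,1)^{N^\star}$, almost every target has its vector of poles outside $Z$. Almost every target has distinct poles with nonzero residues.*

*Proof.* Fix all target parameters except $A^\star$. The vector $\delta_l$ depends on $A^\star$ only through earlier blocks. So (3) can be inverted smoothly one block at a time, and the map from $A^\star$ to the poles is a diffeomorphism $(-\infty,0)^{N^\star}\to(0,1)^{N^\star}$. Fubini's theorem gives the first claim, and hence also the distinctness of the poles.

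Fix a state $(l,e,j)$ with pole $p$. The quantity $\mathbf c^\top\operatorname{adj}(pI-\mathbf J)\mathbf b$ is analytic on the connected space of target parameters. When $p$ is a simple eigenvalue, this quantity is a nonzero multiple of $\operatorname{res}(p)$. It therefore suffices to exhibit one target with distinct poles and $\operatorname{res}(p)\neq0$.

Embed the first input coordinate as $1+X$ in the first stream coordinate, and let the head read that coordinate. Set $W_{\rm out}=0$ in all blocks except $l$. In block $l$, connect only channel $e$, as follows:

- $u^e$ and $z^e$ equal the first coordinate of $\operatorname{Norm}(x)$;
- $w^e=(1,0,\dots,0)$ and $B_j=C_j=v^e$;
- the channel's output is added to the first stream coordinate.

Set all remaining weights other than $A^\star$ to zero, and choose $A^\star$ with distinct entries. All step sizes equal $\log2$, so the poles are distinct. The functions $\sigma$ and $\sigma'$ are positive on $(0,\infty)$, and $\operatorname{Norm}$ has positive derivative along the first coordinate. Hence $g_i$ is a positive constant times $p^i$ for $i\ge1$, and $\operatorname{res}(p)>0$. ∎

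### B.2 Proof of Theorem 2

**Part 1.** The real exponential field is o-minimal (Wilkie, 1996). In an o-minimal structure, definable maps and closures do not increase dimension, and a definable subset of $\mathbb R^N$ of dimension below $N$ is null (van den Dries, 1998, Ch. 3–4).

Let $Z$ be the set of vectors in $(0,1)^{N^\star}$ whose coordinates all occur among the numbers (3), for a single choice of $(a,\beta,\omega)\in\Theta$ and $\delta_1,\dots,\delta_L\in\mathbb R^R$. This set is a finite union of definable images of $\Theta\times\mathbb R^{LR}$. Its closure has dimension at most $k+LR<N^\star$, and so is null.

By Lemma 6, almost every target has distinct poles with nonzero residues, and its vector of poles has some distance $2\eta>0$ from $Z$. For every adapted model, some target pole is then at distance at least $\eta$ from all poles of that model. Otherwise, the nearby poles would form a point of $Z$ within distance $\eta$ of the target's vector.

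This target pole is also separated from zero and from the other target poles, by an amount independent of the adapted model. Lemma 1 now gives a uniform positive bound.

**Part 2.** Put
$$\eta=\frac{\vartheta}{14(R+1)(nN^\star)^{R+2}} .$$
Call $\ell\in[1,2]^{N^\star}$ *bad* if either of the following holds.

- (i) Two coordinates of $\ell$ are within $2\eta$ of each other.
- (ii) There are $R+1$ distinct coordinates $\ell_0,\dots,\ell_R$ of $\ell$, $R+1$ states $(e_i,j_i)$ of one frozen block, and a vector $\delta\in\mathbb R^R$, such that each number
$$y_i=|a_{e_ij_i}|\operatorname{sp}(\beta_{e_i}+\langle\omega_{e_i},\delta\rangle)$$
is within $\eta$ of $\ell_i$. The rates here are the frozen ones.

Event (i) has measure at most $2(N^\star)^2\eta$.

For (ii), fix the coordinates and the states. There are at most $(nN^\star)^{R+1}$ choices. The $R+1$ vectors $\omega_{e_i}\in\mathbb R^R$ satisfy a nontrivial relation $\sum_it_i\omega_{e_i}=0$. Therefore
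$$\sum_it_i\psi_i(y_i)=0,\qquad\text{where }\ \psi_i(y)=\log\big(e^{y/|a_{e_ij_i}|}-1\big)-\beta_{e_i}.$$
The function $\psi_i'$ is positive and decreasing, while $y\psi_i'(y)$ is increasing. Hence $\psi_i'(3)\le\psi_i'\le6\psi_i'(3)$ on $[\frac12,3]$.

Normalize the relation so that $\max_i|t_i|\psi_i'(3)=1$. Event (ii) then forces
$$\Big|\sum_it_i\psi_i(\ell_i)\Big|\le6(R+1)\eta .$$
In the coordinate attaining the maximum, this sum is monotone with absolute slope at least one. The inequality thus holds on a set of measure at most $12(R+1)\eta$. A union bound shows that the bad vectors have measure at most $\vartheta$.

Now suppose the target's vector $\ell=(-\log p)_p$ is not bad, and fix an adapted model. Assume that every coordinate of $\ell$ is within $\eta$ of $-\log\lambda$ for some pole $\lambda$ of this model. Since (i) fails, these poles belong to $N^\star$ distinct states. At most $k$ of those states are tuned, so more than $LR$ have frozen rates. Some block then contains $R+1$ of them. This is event (ii), a contradiction.

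Consequently, some target pole $p\ge e^{-2}$ has logarithmic distance at least $\eta$ from every other pole of both models. Its distance from every other member of the two spectra is at least $e^{-2}(1-e^{-\eta})\ge\eta/15$. Lemma 1 gives
$$\operatorname{err}\ge|\operatorname{res}(p)|\,(\eta/15)^{n+n^\star},$$
as claimed. ∎

## C Details of Sec. 6: Comparing the Bounds

We first record two facts about $f_{\mathbf p}$.

**Residues.** Differentiating at $X=0$ gives $g_i=\frac{c_0}{N}\sum_e(1-p_e)p_e^i$ for $i\ge1$, where $c_0>0$ depends only on $\varsigma$. When the $p_e$ are distinct,
$$\operatorname{res}(p_e)=c_0\,p_e(1-p_e)/N .$$

**Uniformity of $\nu_0$.** For this family, $\nu_0$ can be chosen to depend only on $\varsigma$.

The target step sizes are constant, so in Lemma 5 the sequence $\gamma$ is a known constant for $t\ge1$. The sequence $1/g$ is independent of the input and constant from time $K$ on. It is therefore a linear combination of $\mathbf 1,S\mathbf 1,\dots,S^{K-1}\mathbf 1$. Thus phase 3 needs no logarithms, and the program computes $f_{\mathbf p}$ exactly except in its two normalizations.

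The temporal average in $f_{\mathbf p}$ is a linear operator of norm at most one. So $f_{\mathbf p}$ is a composition of a fixed number of tame maps whose bounds do not depend on $\mathbf p$ or $N$. Applying the composition rule to this factorization proves the claim.

*Proof of Corollary 1.* Apply part 2 of Theorem 2 with $k=0$ and $\vartheta=N^{-2}$ to each $L<N/R$. The total failure probability is at most $1/N$. We have $n,n^\star,R\le N^{O(1)}$, and the residues are of order $1/N$. Hence $\varepsilon_\star>e^{-N^C}$ for every sufficiently large constant $C$, so no such $L$ suffices.

At this accuracy $\nu=O(\log N)$, and $R_m=R$ for large $N$. The right side of (1) is
$$\frac NR+O\Big(\frac{N\log N}{m}+\log N\Big)=(1+o(1))\frac NR .\qquad∎$$

*Proof of Corollary 2.* Part 2 follows from (1) with $m=N^\star=L^\star=1$ and the uniform choice of $\nu_0$.

For part 1, the hypothesis gives $p\ge3/4$ and $p>q$. When $R=0$, tuning the other weights does not move the poles. Every member $\lambda\in[0,q]$ of the adapted spectrum satisfies
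$$1-\frac{p-\lambda}{1-p\lambda}=\frac{(1-p)(1+\lambda)}{1-p\lambda}\le\frac{2(1-p)}{1-q}\le\frac12 .$$
Its factor in Lemma 1 is therefore at least $e^{-4(1-p)/(1-q)}$. The $K-1$ zeros in the target's spectrum contribute $p^{K-1}$, and $\operatorname{res}(p)/(1-p^2)=c_0p/(1+p)$. With $c_1=\frac37(\frac34)^{K-1}c_0$, we obtain
$$\varepsilon\ge c_1\,e^{-4n(1-p)/(1-q)},$$
which rearranges to the stated bound. ∎
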